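\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\CLIMB}{\mathrm{CLIMB}_\ell}
\newcommand{\DYN}{NSGA-II-DYN\xspace}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of the Speedup From Dynamic Population Sizes\\
in Evolutionary Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\DYN is a variant of NSGA-II whose population size follows the number of
non-dominated fitness vectors. \citet{Opris} showed that both this algorithm
and GSEMO cover the Pareto front of the bi-objective problem $\CLIMB$ within
$O(n\ln n+\ell^2\ln(en/(n-2\ell+3)))$ expected fitness evaluations, whereas a
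fixed population size costs $\Omega(\ell n)$. We give a simpler proof of the
upper bound. It applies to all $\ell$, to every admissible choice of offspring
population sizes, and in addition to every initial search point. The main idea
is to view a mutation as two consecutive mutations. One counting inequality then
replaces the analysis of the population size during hill climbing. A quadratic
potential removes the case distinction on the initialization. The only external
result we use is the additive drift theorem.
\end{abstract}

\section{Introduction}

Multi-objective evolutionary algorithms use a population to represent the
trade-offs between conflicting objectives. In NSGA-II~\citep{Deb}, the size of
this population is fixed in advance. It must be large enough to hold the Pareto
front, and the algorithm pays for this size long before it gets there. The
population of GSEMO~\citep{Laumanns,Giel}, in contrast, grows and shrinks with
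the set of non-dominated solutions.

\citet{Opris} turned this difference into a provable speedup. He introduced
\DYN, which keeps at most four times as many individuals as there are
non-dominated fitness vectors, and the problem class $\CLIMB$, where a front of
size $\ell$ lies at the end of a long climb. His main theorem
\citep[Theorem~10]{Opris} bounds the expected runtime of GSEMO and \DYN on
$\CLIMB$ by
\begin{equation}\label{eq:main}
O\Bigl(n\ln n+\ell^2\ln\frac{en}{n-2\ell+3}\Bigr).
\end{equation}

Its proof uses nine lemmas, and most of the work goes into two difficulties.
First, \DYN finishes a generation even after finding an improvement, and a
generation could cost $\Theta(n)$ evaluations. Opris therefore bounds the
expected maximum population size on each fitness level by induction. The
induction needs the probability of an improvement to stay below $1/4$, and it
assumes a typical initial point. Second, the run may start on a plateau of
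fitness zero. He shows that the population drifts into a strip of width
$2\sqrt n$, rarely jumps over it, and eventually flips up to $\sqrt n$ suitable
bits at once. Atypical initial points thus receive a separate analysis, whose
superpolynomial cost is offset by a Chernoff bound.

\textbf{Our contribution:} We prove~\eqref{eq:main} for every initial search
point (Theorem~\ref{thm:main}), with one short argument for each difficulty.

For the climb, we generate each offspring in two stages, of which the second
changes the string with probability at most $1/8$. The second stage is still
strong enough that only few strings can pass through it on a given level before
one of them is improved. As a result, the cost $T$ of the whole climb satisfies
$\E[T]\le O(n\ln n)+\E[T]/2$ (Lemma~\ref{lem:climb}). This needs no induction,
no upper bound on improvement probabilities, and no information about the
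dominated members of the population.

For the plateau, we observe that all strings of fitness zero are far from
balanced, and that mutation pulls strings towards balance. The plateau is
therefore left after $O(n)$ expected evaluations (Lemma~\ref{lem:plateau}), in
place of the bound $O(n^{3/2}e^{\sqrt n\ln n})$ in \citep[Lemma~11]{Opris}.
The initialization then needs no analysis.

The accompanying lower bound for fixed population sizes is not needed for the
main theorem. We include a brief proof in Section~\ref{sec:vanilla}, so that the
speedup itself can also be checked here.

\textbf{Related work:} The only earlier proof of~\eqref{eq:main} that we know
is the one of \citet{Opris}. Three of our five lemmas follow known arguments,
which we give in full. Lemma~\ref{lem:structure} is the survival argument of
\citet{Zheng}, as adapted in \citep[Lemma~2]{Opris}. Lemma~\ref{lem:improve}
uses the improving move of \citep[Lemma~6]{Opris}, and Lemma~\ref{lem:cover} is
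the covering argument of \citep[Lemma~9]{Opris} with a shorter calculation.
Applying additive drift to a potential summed over the population on the plateau
is also taken from Opris, who builds on \citet{Osuna}. What we change there is
the potential.

Our analysis of the climb starts from the fitness-level method~\citep{Wegener}.
\citet{Laessig} combined this method with amortized accounting for populations
that double after a failure and shrink after a success. Their update rules
enforce the shrinking, while that of \DYN does not. Splitting a random experiment
into a main round and a small extra round is known from random graphs as
two-round exposure, or sprinkling~\citep{Janson}. Two consecutive rounds of bit
flips also occur in the study of mutation under bitwise noise~\citep{Antipov}.
A different dynamic NSGA-II, which doubles its population on a fixed schedule,
was analyzed by \citet{DKW}.

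\section{Preliminaries}

\textbf{Notation:} Let $n$ be even and $m:=n/2$. For $x\in\{0,1\}^n$, let $a(x)$
and $b(x)$ be the numbers of ones in the first and the second half of $x$, and
let $w(x):=\min\{b(x),m-b(x)\}$. We maximize $f=(f_1,f_2)$. A point $x$
\emph{weakly dominates} $y$ if $f(x)\ge f(y)$ in both coordinates, and
\emph{dominates} $y$ if moreover $f(x)\ne f(y)$. The \emph{Pareto front} consists
of the fitness vectors of the \emph{Pareto optimal} points, those that no point
dominates. Populations are multisets, and individuals created separately count as
different even if they are equal as strings. We write $s(P)$ for the number of
distinct fitness vectors among the non-dominated members of a population $P$.
\emph{Mutation with rate $q$} flips each bit independently with probability~$q$.

\textbf{Algorithms:} In generation $t=0,1,\dots$, both algorithms hold a
population $P_t$ of size $\mu_t$. They create $\lambda_t$ offspring one after
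another, each by mutation with rate $1/n$ of a uniformly chosen member of $P_t$.
Then they select $P_{t+1}$ from the union $R_t$ of $P_t$ and the offspring.

GSEMO has $\mu_0=1$ and $\lambda_t=1$. It discards the offspring if a member of
$P_t$ dominates it. Otherwise it keeps the offspring and discards the members of
$P_t$ that the offspring weakly dominates.

\DYN splits $R_t$ into layers by repeatedly removing all non-dominated members.
It keeps $\mu_{t+1}$ individuals, preferring earlier layers and, within a layer,
larger \emph{crowding distance}. The crowding distance is a sum of one term per
objective $f_i$, obtained by sorting the layer by $f_i$. For the first and the
last individual this term is $\infty$. For any other it is the absolute
difference of the $f_i$-values of its two neighbors, divided by the range of
$f_i$ on the layer, or $0$ if that range is $0$. All ties are broken uniformly at
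random. We use only the following consequence of this rule, as does
\citet[proof of Lemma~4]{Opris}: if all members of $R_t$ have the same fitness
vector, then $P_{t+1}$ is a uniformly random subset of $R_t$ of size $\mu_{t+1}$.

\textbf{Runtime:} The runtime is the number of fitness evaluations until the
population \emph{covers} the Pareto front, that is, attains each of its vectors.
Each individual is evaluated once, and we always pay for complete generations.

We use two standard facts. If every trial in a sequence succeeds with probability
at least $p$ given the past, then the expected number of trials up to and
including the first success is at most $1/p$. This \emph{waiting-time bound}
remains true if the sequence may end without a success. The \emph{additive drift
theorem}~\citep{HeYao} concerns a bounded process $X_t\ge0$ and the first time
$\tau$ at which it is $0$. If $X_t-X_{t+1}$ has expectation at least $\delta>0$
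given the past whenever $t<\tau$, then $\E[\tau]\le\E[X_0]/\delta$.

\textbf{Problem class:} In our notation, the benchmark reads as follows.

\begin{definition}[\citealp{Opris}]
Let $\ell\in\{1,\dots,m+1\}$ be such that $L:=(m-\ell+1)/2$ is an integer, and let
$c:=L/m=\frac12-\frac{\ell-1}{n}\in[0,\frac12]$. Call $x$ \emph{feasible} if
$w(x)\ge c\,a(x)$. The function $f=\CLIMB$ is given by
\[
f(x)=\begin{cases}
\bigl(n\,a(x)+b(x),\; n\,a(x)+m-b(x)\bigr) & \text{if $x$ is feasible,}\\
(0,0) & \text{otherwise.}
\end{cases}
\]
\end{definition}

Define the \emph{level} of $x$ as $a(x)$ if $x$ is feasible, and as $-1$
otherwise. The level of a population is the highest level of its members. A point
dominates every point of lower level. It dominates no point of its own level,
because $f_1+f_2$ is constant there. Hence the non-dominated members of a
population $P$ are exactly those on its level, and $s(P)\le m+1$. The Pareto
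optimal points are those of level $m$. They satisfy $L\le b(x)\le m-L$, which
gives $\ell$ fitness vectors.

\textbf{Assumptions on $\mu_t$ and $\lambda_t$:} Except in
Section~\ref{sec:vanilla}, \DYN uses the parameters of
\citep[Theorem~10]{Opris}, namely
\begin{equation}\label{eq:rule}
\mu_0=1,\qquad 1\le\lambda_t\le\mu_t,\qquad
\mu_{t+1}=\min\{\mu_t+\lambda_t,\;4s(R_t)\}.
\end{equation}
The number $\lambda_t$ is fixed at the start of generation $t$ and may depend on
the past in any way. Opris also caps both sizes by a threshold $r\ge4|S|$, where
$S$ is a largest set of mutually incomparable points. Since $s(R_t)\le|S|$, this
cap has no effect.

\textbf{Key structural lemma:} The next lemma lets us treat the two algorithms
together.

\begin{lemma}\label{lem:structure}
For GSEMO and \DYN, the following holds for all $t$.
\begin{enumerate}
\item[(a)] The fitness vector of every non-dominated member of $R_t$ occurs in $P_{t+1}$.
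\item[(b)] $\lambda_t\le\mu_t\le4s(P_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
GSEMO keeps exactly one individual per non-dominated vector, which gives both
claims. For \DYN, (a) is trivial if $P_{t+1}=R_t$, so let $\mu_{t+1}=4s(R_t)$.
Two members of the first layer that agree in one objective agree in both. Thus
each of the two sortings of this layer consists of $s(R_t)$ blocks, one per
fitness vector. An individual in the interior of a block gets the term $0$, and
the first individual of a block gets a positive term. So at most $4s(R_t)$
members of the layer have positive crowding distance, and every block contains
one of them. They all survive, which proves~(a). By~(a) we have
$s(P_{t+1})=s(R_t)$, so (b) follows from~\eqref{eq:rule}.
\end{proof}

On $\CLIMB$, part~(a) implies that the level of $P_t$ is the highest level of any
individual created before generation $t$. Part~(b) implies that at least a
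quarter of $P_t$ is on this level.

\section{Runtime Analysis of GSEMO and \DYN on $\CLIMB$}

A run has three phases, some of which may be empty. The population has level $-1$
in the first, a level in $\{0,\dots,m-1\}$ in the second, and level $m$ in the
third. All statements in this section hold for both algorithms and any initial
point. We begin with the first phase.

\begin{lemma}\label{lem:plateau}
The population contains a feasible point after $O(n)$ expected evaluations.
\end{lemma}

\begin{proof}
Every offspring is feasible with probability at least $n^{-n}$, so we may assume
$n\ge144$. Let
\[
\varphi(x):=(a(x)-n/4)^2+(b(x)-n/4)^2\le n^2/8 .
\]
If $\varphi(x)\le(n/12)^2$, then $a(x)\le n/3$ and $w(x)\ge n/6$, so $x$ is
feasible. Now let $y$ be an offspring of an infeasible point $x$. The variable
$a(y)-n/4$ has mean $(1-\frac2n)(a(x)-n/4)$ and variance
$\frac mn(1-\frac1n)\le\frac12$, and likewise for $b$. Since
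$\varphi(x)>n^2/144$, we get
\begin{equation}\label{eq:drift}
\E[\varphi(y)]\le\Bigl(1-\frac2n\Bigr)^2\varphi(x)+1
\le\varphi(x)-\frac n{72}+1\le\varphi(x)-\frac n{144}.
\end{equation}

Let $X_t$ be the average of $\varphi$ over $P_t$ if $P_t$ has level $-1$, and let
$X_t:=0$ otherwise. Suppose that $P_t$ has level $-1$. Then $s(P_t)=1$ and so
$\lambda_t\le\mu_t\le4$. We claim that $X_t$ decreases by at least $n/720$ in
expectation. For GSEMO this follows from~\eqref{eq:drift}, as the offspring
replaces its parent. For \DYN, the offspring form at least a fifth of $R_t$, so
by~\eqref{eq:drift} the average of $\varphi$ over $R_t$ has expectation at most
$X_t-n/720$. Either $R_t$ contains a feasible point and $X_{t+1}=0$, or $P_{t+1}$
is a uniformly random subset of $R_t$ and has the same average in expectation.
This proves the claim.

By the additive drift theorem, the phase lasts at most $(n^2/8)/(n/720)=90n$
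expected generations, each with at most four evaluations.
\end{proof}

For the second phase, we need the probability of an improvement for two mutation
rates. Let
\[
p_j:=\frac{m-j}{256\,en}\quad(0\le j<m),\qquad
H:=\sum_{j=0}^{m-1}\frac1{p_j}=O(n\ln n).
\]

\begin{lemma}\label{lem:improve}
Let $x$ have level $j\in\{0,\dots,m-1\}$ and let $q\in\{\frac1{8n},\frac1n\}$.
Mutating $x$ with rate $q$ yields a point of higher level with probability at
least $p_j$.
\end{lemma}

\begin{proof}
If $w(x)\ge L=cm$, then flipping just one of the $m-j$ zeros in the first half
preserves feasibility. This has probability
$(m-j)q(1-q)^{n-1}\ge(m-j)/(8en)\ge p_j$.

Otherwise $w(x)\le L-1\le m/2-1$. In this case, flip in addition one of the at
least $n/4$ bits that carry the majority value of the second half. This raises
$w$ by $1$ and $c\,a$ by at most $1/2$, so it preserves feasibility. It has
probability at least $(m-j)\frac n4q^2(1-q)^{n-2}\ge p_j$.
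\end{proof}

Waiting for improvements thus costs $O(H)$. It remains to pay for the offspring
that follow an improvement within the same generation. To this end, let
$\alpha:=7/(8n-2)$ and $\beta:=1/(8n)$. Since
\[
\alpha(1-\beta)+(1-\alpha)\beta=1/n,
\]
mutation with rate $1/n$ has the same distribution as mutation with rate $\alpha$
followed by an independent mutation with rate $\beta$. We think of every
offspring as generated in this way, and call the string after the first stage its
\emph{draft}. Drafts exist only in the analysis and are not evaluated.

\begin{lemma}\label{lem:climb}
Once the population contains a feasible point, it contains a Pareto optimal point
after $O(n\ln n)$ further expected evaluations.
\end{lemma}

\begin{proof}
Let $T$ be the number of offspring created in the second phase. All counts below
refer to these offspring, and all sums over $j$ run from $0$ to $m-1$. By
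Lemma~\ref{lem:structure}, no population has more than $M:=4(m+1)$ members.

Let $W_j$ count the offspring created from populations of level $j$, up to and
including the first one of higher level. By Lemmas~\ref{lem:structure}
and~\ref{lem:improve}, each of these trials succeeds with probability at least
$p_j/4$, so $\E[W_j]\le4/p_j$. The success comes from the last population of
level $j$. Let $N_j$ be the number of members of this population that have
level~$j$. (If no population has level $j$, then $W_j=N_j=0$.) By
Lemma~\ref{lem:structure}(b), this population creates at most $4N_j$ offspring.
Hence
\begin{equation}\label{eq:T}
T\le\sum_j W_j+4\sum_j N_j .
\end{equation}
Since $N_j\le M$, this shows in particular that $\E[T]$ is finite.

We bound $\sum_jN_j$ by two further counts. Let $A$ be the number of offspring
that differ from their drafts. Whether the phase has a $k$-th offspring is decided
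before that offspring is created, and the second stage flips some bit with
probability at most $n\beta=1/8$. Therefore
\[
\E[A]\le\sum_{k\ge1}\tfrac18\Pr(T\ge k)=\tfrac18\E[T].
\]
Let $D_j$ count the drafts of level $j$, up to and including the first one that
the second stage turns into a point of higher level. Lemma~\ref{lem:improve} with
$q=\beta$ applies to each such draft, whatever its parent was. So
$\E[D_j]\le1/p_j$ by the waiting-time bound.

Consider an individual $x$ counted by $N_j$. Suppose that it neither belongs to
the first population of the phase nor is counted by $A$. Then $x$ equals its
draft, which therefore has level $j$. No individual of higher level was created
before $x$, because $x$ belongs to a population of level $j$. So the draft of $x$
is counted by $D_j$. As no individual is counted by two different $N_j$, we obtain
\begin{equation}\label{eq:N}
\sum_jN_j\le M+A+\sum_jD_j .
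\end{equation}
Taking expectations in~\eqref{eq:T} and~\eqref{eq:N} gives
\[
\E[T]\le4H+4\bigl(M+\tfrac18\E[T]+H\bigr)=8H+4M+\tfrac12\E[T].
\]
Thus $\E[T]\le16H+8M=O(n\ln n)$.
\end{proof}

In the third phase, the population spreads along the front by single bit flips.

\begin{lemma}\label{lem:cover}
Let $\Lambda:=\ln(en/(n-2\ell+3))$. Once the population contains a Pareto optimal
point, it covers the front after $O(\ell^2\Lambda)$ further expected evaluations.
\end{lemma}

\begin{proof}
Call $k\in\{L,\dots,m-L\}$ covered if the population contains a Pareto optimal $x$
with $b(x)=k$. By Lemma~\ref{lem:structure}, covered values stay covered, and
$\lambda_t\le\mu_t\le4\ell$. Suppose that $k>L$ is covered by $x$. An offspring
has parent $x$ and differs from it by just one of the $k$ ones in the second half
with probability at least $k/(4\ell en)$. Including the rest of the successful
generation, $k-1$ is therefore covered after at most
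$4e\ell n/k+4\ell\le13\ell n/k$ expected evaluations.

Starting from a covered value, we walk down to $L$ in this way. Then we walk up
from the same value to $m-L$, with the roles of zeros and ones exchanged. Each
walk costs at most $13\ell\sum_{k=L+1}^{m-L}n/k$ in expectation. This sum has
$\ell-1$ terms, and $n=4L+2\ell-2\le4k+2\ell$ in each of them. Hence
\[
\sum_{k=L+1}^{m-L}\frac nk
\le4\ell+2\ell\sum_{k=L+1}^{m}\frac1k
\le4\ell+2\ell\ln\frac{em}{L+1}
=4\ell+2\ell\ln\frac{2en}{n-2\ell+6}.
\]
This is $O(\ell\Lambda)$, since $\Lambda\ge\ln(en/(n+1))\ge1/2$.
\end{proof}

The main theorem follows.

\begin{theorem}\label{thm:main}
Let $n$ be even and let $\ell\in\{1,\dots,n/2+1\}$ have the parity of $n/2+1$. Run
GSEMO, or \DYN with parameters~\eqref{eq:rule} and any threshold $r\ge4|S|$, on
$\CLIMB$. From every initial search point, and hence also from a uniformly random
one, the expected number of fitness evaluations until the Pareto front is covered
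is
\[
O\Bigl(n\ln n+\ell^2\ln\frac{en}{n-2\ell+3}\Bigr),
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Add one evaluation for the initial point to the bounds of
Lemmas~\ref{lem:plateau}, \ref{lem:climb} and~\ref{lem:cover}.
\end{proof}

\section{Runtime Analysis of the Vanilla NSGA-II on $\CLIMB$}\label{sec:vanilla}

The vanilla NSGA-II starts with $\mu$ uniformly random points and has $\mu_t=\mu$
throughout. \citet[Theorem~14]{Opris} derives the following bound with the family
trees of \citet{Witt}. We use an exponential potential summed over individuals, a
technique due to \citet{NOW}; see also \citet{Doerr}.

\begin{theorem}\label{thm:lower}
Let $\mu$ be at most polynomial in $n$. For any offspring population size, the
vanilla NSGA-II spends $\Omega(\mu n)$ expected evaluations before it creates a
Pareto optimal point of $\CLIMB$.
\end{theorem}

\begin{proof}
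Let $Z_k$ be the sum of $2^{a(x)}$ over the initial individuals and the first $k$
offspring, so that $\E[Z_0]=\mu(3/2)^m$. The next parent is uniform among $\mu$ of
these individuals, so its expected value of $2^a$, given the past, is at most
$Z_k/\mu$. Mutation multiplies this value by at most $(1+1/n)^m\le2$ in
expectation. Hence $\E[Z_{k+1}]\le(1+2/\mu)\E[Z_k]$. For
$K:=\lfloor\mu n/20\rfloor$, this gives $\E[Z_K]\le\mu(3/2)^me^{m/5}$. A Pareto
optimal point contributes $2^m$ to the sum. By Markov's inequality, one has
appeared by the $K$-th offspring with probability at most
$\mu(3e^{1/5}/4)^m\le\mu\cdot0.92^m=o(1)$.
\end{proof}

Covering the front requires $\mu\ge\ell$. For $\ell\le n/4$,
Theorems~\ref{thm:main} and~\ref{thm:lower} therefore give a speedup of
$\Omega(\min\{\ell/\ln n,\,n/\ell\})$. This recovers the super-constant speedup
stated by \citet{Opris} for $\ell\in\omega(\log n)\cap o(\sqrt{n\log n})$.

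\section{Conclusions and Discussions}

We proved the runtime guarantee of \citet{Opris} for GSEMO and \DYN by a single
analysis that covers all initial points. During the climb it suffices to bound the
total cost of the successful generations, and inequality~\eqref{eq:N} does so
without following the population size over time.

Apart from a crude bound on the population size, the proof of
Lemma~\ref{lem:climb} uses only two properties of $\CLIMB$. Dominance is
determined by the level, and the improvement probabilities keep their order of
magnitude when the mutation rate is divided by a constant. It may therefore be
useful for other algorithms whose population size is tied to the number of best
individuals. It does not cover problems on which non-dominated individuals lie on
many levels at once, and we leave these for future work.

\end{document}
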